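# The Memory of Supermartingale Proofs: A Sharp Threshold for Almost-Sure Termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supermartingale rules for almost-sure termination, such as lexicographic ranking supermartingales, attach their certificates to program configurations. There are complete rules of this kind for countable programs with finite nondeterminism. We show that outside this class a certificate must remember the past, and we determine how much. We model a supermartingale proof as a countable family of Borel supermartingales such that every non-terminating run violates the convergence theorem for one of them. First, we give an affine program with two variables, binary nondeterminism and a real input that terminates almost surely but has no such proof covering all inputs, even if each supermartingale may consult its own finite automaton. Second, let the supermartingales share a monitor that knows the time $t$ and has at most $w(t)$ states, where $w$ is nondecreasing. We prove that all almost-surely terminating Borel Markov decision processes have such proofs if and only if $\sum_t 1/w(t)<\infty$. The lower bound holds for one fixed countable process with unbounded nondeterminism.

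## 1 Introduction

*Probabilistic programs and termination.* A probabilistic program with nondeterminism terminates almost surely (a.s.) if it halts with probability 1 under every scheduler. For programs without probability, Floyd's method [9] is complete. The ranking function needs only the current configuration, even under countable nondeterminism [4].

*Supermartingale processes and maps.* The probabilistic counterpart of a ranking function is a ranking supermartingale [6, 8]. Agrawal, Chatterjee and Novotný [2] introduced the lexicographic version (LexRSM) in two forms. A LexRSM *process* may depend on the whole history of a run. A LexRSM *map* depends only on the current configuration, and maps are what verification tools search for. Their language allows real variables and nondeterministic choice from infinite sets.

*Limits of existing completeness results.* Majumdar and Sathiyanarayana [14] proved that a supermartingale and a variant, both functions of the configuration, can certify every a.s. terminating program with a countable state space and finite nondeterminism. The language of [2] satisfies neither assumption. One might expect that more components, or a better way of combining them, would restore completeness. We show that they cannot. What is missing is information about the history.

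*Our contributions.*

1. *A model of supermartingale proofs.* A proof consists of countably many Borel supermartingales, each valid on its own region. Their convergence may be combined by any pathwise argument. The model contains LexRSM maps of every dimension and the rule of [14] (Section 3).

2. *Incompleteness for affine programs.* An explicit two-variable affine program with a real input terminates a.s., but has no proof covering all inputs in which each supermartingale uses a finite automaton as memory (Theorem 4.1).

3. *A lower bound on memory.* There is a countable, a.s. terminating Markov decision process with the following property. If $w$ is nondecreasing and $\sum 1/w(t)=\infty$, then the process has no proof whose supermartingales share $w(t)$ memory states at time $t$ (Theorem 6.1). The core is a result on automata reading random sums, which does not mention programs (Theorem 5.3).

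4. *A matching upper bound.* If $\sum 1/w(t)<\infty$, then $w(t)$ states and one bounded supermartingale suffice for every a.s. terminating Borel Markov decision process (Theorem 6.1). This is an existence result: the certificate is Borel but need not be computable.

Thus about $t\log^2 t$ states always suffice, while $O(t\log t)$ states do not. Together, items 2 and 3 show that neither assumption of [14] can be dropped for rules of that form.

## 2 Preliminaries

### 2.1 Systems and Almost-Sure Termination

A *system* is a Borel Markov decision process of the following form. Its Polish space $S$ of configurations is partitioned into Borel sets $Z$ (terminal), $S_{\rm pr}$ (probabilistic) and $S_{\rm nd}$ (nondeterministic). It has a Borel set $\mathit{Init}$ of initial configurations, a Borel probability kernel $P$ from $S_{\rm pr}$ to $S$, and a Borel relation $R\subseteq S_{\rm nd}\times S$ that contains the graph of a Borel function on $S_{\rm nd}$. A deterministic configuration is a nondeterministic one with a single successor. The control flow graphs of [2] define systems in this sense.

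The only *move* at $s\in S_{\rm pr}$ is $P(s,\cdot)$. The moves at $s\in S_{\rm nd}$ are the Dirac measures $\delta_{s'}$ with $(s,s')\in R$. A *step* is a pair $(s,s')$ with $s'$ in the support of a move at $s$. A *run* starts in $\mathit{Init}$, follows steps, and either ends in $Z$ or is infinite.

A *scheduler* resolves nondeterminism by a Borel, possibly randomized, function of the history. The system *terminates a.s.* if infinite runs have probability 0 for every initial configuration and scheduler. An *invariant* is a Borel set $I\supseteq \mathit{Init}$ such that $\mu(I)=1$ for every move $\mu$ at every $s\in I\setminus Z$.

We use the convention $0\cdot\infty=0$.

### 2.2 Ramsey Limits

For finite $m$, every finite colouring of the $m$-element subsets of an infinite set of integers is constant on those contained in some infinite subset [20]. For $m=\infty$ the same holds for Borel colourings [10].

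**Lemma 2.1.** *Let $f_1,f_2,\dots$ be Borel functions, where $f_i$ maps the subsets of $\mathbb N$ of size $m_i\le\infty$ to $[0,\infty]$ or to a finite set. There is an infinite $H\subseteq\mathbb N$ such that each $f_i(D)$ has a limit as $\min D\to\infty$ with $D\subseteq H$.*

*Proof.* Give each range a compact metric. For each pair $(i,k)$, partition the range of $f_i$ into finitely many Borel cells of diameter below $1/k$. Treating the pairs in turn, the two theorems give infinite sets $H_1\supseteq H_2\supseteq\cdots$ such that on subsets of $H_j$ the function of the $j$-th pair stays in one cell. Choose $h_1<h_2<\cdots$ with $h_j\in H_j$. The set $H=\{h_j\}$ is contained in each $H_j$ up to finitely many elements, so each $f_i$ is Cauchy along $H$. ∎

When $m_i=0$, the limit means the single value of $f_i$.

## 3 Supermartingale Proofs with Memory

A monitor is ghost code: it observes a run without influencing it.

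**Definition 3.1 (Monitor).** A *monitor* consists of finite sets $Q_t$ for $t\ge0$, a state $q_0\in Q_0$, and Borel maps $\mathrm{up}_t:Q_t\times S\times S\to Q_{t+1}$. Along a run $s_0s_1\dots$ its states are $q_{t+1}=\mathrm{up}_t(q_t,s_t,s_{t+1})$.

**Definition 3.2 (Test).** A *test* over a monitor consists of Borel functions $V_t(q,s)\in[0,\infty)$, *costs* $c_t(q,s,s')\in[0,\infty)$, and indicators $e_t(q,s,s')\in\{0,1\}$ of a *region*. For all $t$ and $q$, all $s\notin Z$ and all moves $\mu$ at $s$, we require
$$\int e_t(q,s,s')\Big(c_t(q,s,s')+V_{t+1}\big(\mathrm{up}_t(q,s,s'),s'\big)\Big)\,d\mu(s')\ \le\ V_t(q,s).\tag{1}$$
Write $V_t,c_t,e_t$ also for the values along a run. An infinite run *fails* the test if $e_t=1$ for all large $t$, and yet $V_t$ has no finite limit or $\sum_t c_t=\infty$.

**Definition 3.3 (Proof).** A *proof* is an invariant and a countable family of tests such that every infinite run inside the invariant fails some test.

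- It has *memory $w$* if all tests are over one monitor with $|Q_t|\le w(t)$.
- It is *finite-state* if each test has its own monitor, and neither the tests nor the monitors depend on $t$.
- It is *memoryless* if it is finite-state and all its monitors have one state.

We do not restrict how one shows that every infinite run fails a test. Ordinal ranking functions and any other reasoning about individual runs are allowed.

**Proposition 3.4 (Soundness).** *A system that has a proof terminates a.s.*

*Proof.* Fix an initial configuration, a scheduler, a test and a time $t_0$. By (1), the process
$$\Big(\prod_{i=t_0}^{t-1}e_i\Big)\Big(V_t+\sum_{i=t_0}^{t-1}c_i\Big),\qquad t\ge t_0,$$
set to $0$ after termination, is a non-negative supermartingale on each event $\{V_{t_0}\le K\}$. It therefore has a finite limit a.s. If $e_t=1$ for all $t\ge t_0$, this forces both $\sum c_t$ and $V_t$ to converge. So each test is failed with probability 0. There are countably many tests, and the run stays in the invariant a.s. ∎

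**Proposition 3.5.** *Each of the following Borel certificates on an invariant $I$ yields a memoryless proof.*

1. *A LexRSM map [2]: a function $\eta:I\to[0,\infty)^d$ and an $\epsilon>0$ such that every move at every $s\in I\setminus Z$ decreases some $\eta_j$ by at least $\epsilon$ in expectation, and increases no earlier component in expectation.*
2. *A drift–variant pair [14]: a function $V:I\to[0,\infty)$ that no move increases in expectation, and a function $U:I\to\mathbb N$. On each set $\{V\le r\}\setminus Z$ we require that $U\le h_r<\infty$ and that every move decreases $U$ with probability at least $\epsilon_r\in(0,1]$.*

*Proof.* Extend all functions by zero outside $I$. All regions below contain only steps from $I\setminus Z$.

(1) The *level* of a step is the least such $j$ for its move. Test $j$ has the function $\eta_j$, the region of steps of level at least $j$, and cost $\epsilon$ on steps of level $j$. An infinite run fails the test of the least level that it sees infinitely often.

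(2) Take $V$ with zero cost as one test. For each $r\in\mathbb N$, add the test with function $W=1-(\epsilon_r/2)^U$, cost $(\epsilon_r/2)^{h_r}$, and the region of steps from $\{V\le r\}$. It satisfies (1), since the expected next value of $W$ is at most $1-2(\epsilon_r/2)^U$. An infinite run that does not fail the first test stays in some $\{V\le r\}$, and then it fails test $r$. ∎

Some arguments are not memoryless in this sense. Examples are those that select a new supermartingale according to a configuration met along the run, and those that index supermartingales by a time horizon. There the index is auxiliary state.

## 4 An Affine Program without a Finite-State Proof

Consider the program in Figure 1, where $\star$ is a binary nondeterministic choice.

```
// initially 0 < x <= 1 and z = 0
while x <= 1/2 do
  if prob(2/3) then
    z := 2x;  x := (x+1)/2;
    while z <= 1/2 do
      z := 2z;
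      if * then x := x/2 else skip fi
    od;
    z := 0
  else
    while x <= 1/2 do x := 2x od;
    x := 2x - 1
  fi
od
```
*Figure 1. An a.s. terminating affine program with no finite-state proof.*

Every $x\in(0,1]$ has a unique binary expansion $0.0^{a_0}1\,0^{a_1}1\cdots$ with infinitely many ones. We view $a=(a_0,a_1,\dots)$ as an infinite stack with top $a_0$. The outer loop runs while $a_0\ge1$. Its first branch *pushes* a number $y<a_0$ of the scheduler's choice, and its second branch *pops* $a_0$. The inner loops always terminate. A *pass* is one iteration of the outer loop.

**Theorem 4.1.** *The program in Figure 1 terminates a.s. but has no finite-state proof. In particular, no Borel LexRSM map of any dimension and no Borel drift–variant pair covers all its inputs.*

*Proof.* On almost every infinite run, the number of pushes minus the number of pops tends to infinity. After the last visit to each large height, an entry is pushed that is never popped. Each such entry is pushed directly onto the previous one. They form an infinite decreasing sequence of natural numbers, which is impossible. So the program terminates a.s.

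Now fix a sequence of finite-state tests. We construct an infinite run that fails none of them. Its probabilistic steps have positive probability, so it lies in every invariant.

*Step 1: limits.* An infinite set $D=\{y<a_0<a_1<\cdots\}$ determines two passes from the stack $a$. One pushes $y$, using a fixed pattern of choices, and the other pops. For $b\in\{\text{push},\text{pop}\}$, let $p_b$ be the probability of branch $b$ and $a^b$ the resulting stack.

Fix a test and a monitor state $q$ at the start of the pass. Let $q'(q,b,D)$ be the monitor state after the pass, $c(q,b,D)$ its total cost, and $e(q,b,D)$ the indicator that all its steps are in the region. Write $V(q,a)$ for the value at the loop head. Chaining (1) gives
$$V(q,a)\ge\sum_b p_b\,e(q,b,D)\big(c(q,b,D)+V(q'(q,b,D),a^b)\big).$$
Identify increasing stacks with infinite sets, and apply Lemma 2.1 to all these functions for all tests. On the resulting set $H$, the limits satisfy
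$$\bar V(q)\ge\sum_b p_b\,\bar e(q,b)\big(\bar c(q,b)+\bar V(\bar q'(q,b))\big).\tag{2}$$

Choose $N_0<N_1<\cdots$ so that the following holds for the first $n$ tests, on subsets of $H$ with minimum at least $N_n$. The functions $q'$ and $e$ equal their limits. The functions $V$ and $c$ are within $2^{-n}$ of their limits when these are finite. Finally, $V>4^n$ when $\bar V=\infty$.

*Step 2: the run.* List all finite words over $\{\text{push},\text{pop}\}$. After each word, insert enough pops to bring the number of pops minus pushes to a new maximum. Execute the resulting sequence $\beta$ on a stack of unspecified entries. Every entry is popped in some pass $\rho$, and at any time these indices increase from the top of the stack downwards.

Choose $y_0<h_0<y_1<h_1<\cdots$ in $H$ with $y_n\ge N_n$. Give the value $h_\rho$ to the entry popped in pass $\rho$. This defines the input and all pushed values, and yields an infinite run. Pass $n$ arises from a set $D\subseteq H$ with $\min D\ge N_n$, where we take $y=y_n$ if the pass is a pop.

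*Step 3: no test is failed.* Fix a test. From some pass on, its monitor follows the finite automaton $\bar q'$. Since $\beta$ contains every word infinitely often, this automaton enters a bottom strongly connected component $C$ and takes every transition of $C$ infinitely often. If $\bar e=0$ on one of these transitions, the run leaves the region infinitely often and does not fail.

Otherwise the run eventually stays in the region. From then on $V$ at the loop head grows by a factor of at most 3 per pass, so it is $O(3^n)$. By the choice of $N_n$, the function $\bar V$ is finite on $C$. At a state minimizing $\bar V$ on $C$, inequality (2) forces both costs to vanish and both successors to be minimizers. Hence $\bar V$ is a constant $v$ on $C$, and $\bar c=0$ there. The costs along the run are therefore summable.

It remains to check that $V$ converges within passes too. Let $v_n$ be its value at the start of pass $n$, and $v_n^b$ its value at the end of the pass with branch $b$. All of these tend to $v$, and for large $n$ both passes lie in the region. Within the region, $V$ can increase only at the coin flip. So before the flip it lies between $\sum_b p_bv_n^b$ and $v_n$. After outcome $b$ it lies between $v_n^b$ and $(v_n-p_{b'}v_n^{b'})/p_b$, where $b'$ is the other outcome. Thus $V_t\to v$. ∎

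**Example 4.2.** One unbounded ghost counter removes the difficulty. Start with $k=0$, increment $k$ on a push, and decrement it on a pop unless it is zero. Then $a_0<\dots<a_k$ always holds. Counting a pass as one step, $\big(3\cdot2^{-k},\,3(a_k-k)\big)$ is a LexRSM map. Its first component drops by 1 in expectation when $k=0$. When $k\ge1$, the first component is unchanged in expectation and the second drops by 1.

## 5 Tracking Random Sums with Few States

This section is independent of programs. Fix positive integers $m_n$ with $\sum 1/m_n=\infty$. We construct independent random variables whose partial sums are a.s. bounded, although no automaton with $m_n$ states at time $n$ can witness this.

We first show that a process with few values cannot follow a Gaussian random walk closely. The proof uses Lindeberg's replacement method.

**Lemma 5.1.** *Suppose $1\le\sum_{n=1}^L1/m_n\le2$ and $\sigma>0$. Let $(\mathcal F_n)$ be a filtration, and let $A_0\supseteq\dots\supseteq A_L$ be adapted events with $\mathbb P(A_L)\ge p>0$. Let $Y_n$ be adapted and take at most $m_n$ values on $A_n$ for $n\ge1$. Let $\gamma_n$ be a centred Gaussian of variance $\sigma^2/m_{n+1}$, independent of $\mathcal F_n$. Then*
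$$\sum_{n=0}^{L-1}\varepsilon_n\ge\frac{p^2\sigma}{20},\qquad\text{where }\ \varepsilon_n=\mathbb E\big[1_{A_{n+1}}|Y_{n+1}-Y_n-\gamma_n|\big].$$

*Proof.* By scaling, assume $\sigma=1$. Put $\tau_n=\sum_{k=1}^n1/m_k$, and fix $n$ with $\tau_n\ge1/2$. Let $K$ be the set of values of $Y_n$ on $A_n$, and put
$$h=\frac p{2m_n},\qquad f(y)=\max\{0,\,1-\operatorname{dist}(y,K)/h\}.$$
Then $0\le f\le1$ and $\int f\le m_nh=p/2$.

Let $f_j$ be the convolution of $f$ with the centred Gaussian of variance $\tau_n-\tau_j$, so that $f_n=f$. The Lipschitz constant $\ell_j$ of $f_j$ satisfies $\ell_n\le 2m_n/p$, and $\ell_j\le(\tau_n-\tau_j)^{-1/2}$ for $j<n$. Since $\tau_n\ge1/2$, we also have $f_0\le p/2$.

Using $f_{j+1}\ge0$, $A_{j+1}\subseteq A_j$ and the independence of $\gamma_j$, we get
$$\mathbb E[1_{A_{j+1}}f_{j+1}(Y_{j+1})]\le\mathbb E[1_{A_j}f_{j+1}(Y_j+\gamma_j)]+\ell_{j+1}\varepsilon_j=\mathbb E[1_{A_j}f_j(Y_j)]+\ell_{j+1}\varepsilon_j.$$
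Since $\mathbb E[1_{A_n}f_n(Y_n)]\ge p$, summing over $j<n$ gives
$$\frac p2\le\frac{2m_n}{p}\,\varepsilon_{n-1}+\sum_{j\le n-2}\frac{\varepsilon_j}{\sqrt{\tau_n-\tau_{j+1}}}.$$

Multiply this by $1/m_n=\tau_n-\tau_{n-1}$, and sum over all $n\le L$ with $\tau_n\ge1/2$. These weights total at least $1/2$. For each $j$,
$$\sum_{n\ge j+2}\frac{\tau_n-\tau_{n-1}}{\sqrt{\tau_n-\tau_{j+1}}}\le\int_0^2\frac{ds}{\sqrt s}<3.$$
Hence $p/4\le(2/p+3)\sum_j\varepsilon_j\le(5/p)\sum_j\varepsilon_j$. ∎

*The random sum.* Divide the indices $n\ge0$ into consecutive blocks $T_1,T_2,\dots$ with $1\le\sum_{n\in T_i}1/m_{n+1}\le2$. Put $\sigma_i=1/(4i)$. For $n\in T_i$, let $\gamma_n$ be a centred Gaussian of variance $v_n=\sigma_i^2/m_{n+1}$. Then
$$\sum_n v_n<\tfrac12,\qquad\sum_i\sigma_i=\infty.$$

Let $\mathcal N$ be the set of finitely supported distributions on $\mathbb Q\cap[-1,1]$ with rational weights and mean zero. For $n\ge1$, truncate $\gamma_n$ to $[-1,1]$, which changes it by at most $v_n$ in $L^1$. Approximate the result, within $v_n/2$ in $L^1$, by a variable $\xi_n$ with a symmetric law $\nu_n\in\mathcal N$. Put $\xi_0=0$ and $\nu_0=\delta_0$. We take the pairs $(\xi_n,\gamma_n)$ independent. Then
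$$\sum_n\mathbb E\,\xi_n^2\le1,\qquad\sum_n\mathbb E|\xi_n-\gamma_n|<\infty.\tag{3}$$
In particular, the partial sums of $(\xi_n)$ are a.s. bounded.

*Automata and costs.* Fix a deterministic automaton whose transitions may depend on $n$, and which has at most $m_n$ states before reading letter $n$. That letter is taken from the support of $\nu_n$. A *cost* assigns a number in $[0,1]$ to each triple (time, state, letter). The *sum* of a word is the sum of its letters.

**Lemma 5.2.** *Fix a cost $c$, a number $\eta>0$, a starting pair $(t,q)$ of a time and a state, and a set of pairs called viable. Suppose that with positive probability the random run from $(t,q)$ visits only viable pairs and has total cost at most $\eta$. Then for every $M>0$, some finite word from $(t,q)$ visits only viable pairs, has cost at most $2\eta$, and has sum at least $M$.*

*Proof.* Let $X_n=\xi_t+\dots+\xi_{n-1}$. Choose $K\ge0$ such that, with probability $p>0$, the two stated conditions hold and also $X_n\ge-K$ for all $n$. Let $A_n$ be the event that all three conditions hold up to time $n$.

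Put $\Lambda=(M+K+1)/\eta$. The *score* of a word from $(t,q)$ is its sum minus $\Lambda$ times its cost. Call the word *admissible* if it visits only viable pairs and all its prefixes have score at least $-K-\Lambda\eta$.

Suppose that some admissible word has sum at least $M$. Its shortest prefix with this property has sum at most $M+1$. The cost of that prefix is at most $(M+1+K+\Lambda\eta)/\Lambda=2\eta$, as required.

Suppose instead that all admissible words have sum below $M$. On $A_n$, the random word read so far is admissible. Let $Y_n$ be the largest score of an admissible word that leads to the same state at time $n$. Then $Y_t=0$, $Y_n<M$, and $Y_n$ takes at most $m_n$ values.

On $A_{n+1}$, extend a word attaining $Y_n$ by $\xi_n$. The extension scores at least as much as the random word, so it is admissible. Writing $c_n$ for the cost of the random step, we obtain
$$\Delta_n:=Y_{n+1}-Y_n-\xi_n\ge-\Lambda c_n.$$
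On $A_N$ we have $\sum_{n=t}^{N-1}\Delta_n=Y_N-X_N\le M+K$, and the negative parts of these terms total at most $\Lambda\eta$. Hence, on every sample path,
$$\sum_{n\ge t}1_{A_{n+1}}|\Delta_n|\le M+K+2\Lambda\eta.$$

By (3), it follows that $\sum_n\mathbb E[1_{A_{n+1}}|Y_{n+1}-Y_n-\gamma_n|]<\infty$. But by Lemma 5.1, each block $T_i$ after time $t$ contributes at least $p^2\sigma_i/20$ to this series. This contradicts $\sum\sigma_i=\infty$. ∎

A *basic event* is the set of letter sequences along which one given cost $c$ has finite total, while each cost in a given finite set $\mathcal D$ has infinite total. The intersection of two basic events is basic: take the maximum of the two costs $c$ and the union of the two sets $\mathcal D$.

**Theorem 5.3.** *Let $U_1,U_2,\dots$ be events of probability 1, each a countable union of basic events for the fixed automaton. Then $\bigcap_kU_k$ contains a letter sequence whose partial sums are unbounded above.*

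*Proof.* We construct words $x_0,x_1,\dots$, each extending the previous one, and basic events $B_k\subseteq U_k$ for $k\ge1$. The event $B_k$ is given by $c^k$ and $\mathcal D_k$, both nondecreasing in $k$. We maintain the following property.

> $(*)$ Given the prefix $x_k$, with positive probability $B_k$ holds and the $c^k$-cost after $x_k$ is at most $2^{-k}$.

Start with the empty word, $c^0=0$ and $\mathcal D_0=\emptyset$.

Given stage $k$, some basic event $B\subseteq U_{k+1}$ meets the event in $(*)$ with positive probability. Put $B_{k+1}=B_k\cap B$ and $\eta=2^{-k-1}$. On this intersection, two things hold for all large $t$: every cost in $\mathcal D_{k+1}$ totals at least $k$ before time $t$, and the $c^{k+1}$-cost from time $t$ on is at most $\eta$. So there is a word $x'$ of some length $t$, properly extending $x_k$, such that:

- the $c^k$-cost between $x_k$ and $x'$ is at most $2^{-k}$;
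- every cost in $\mathcal D_{k+1}$ totals at least $k$ on $x'$;
- the pair reached by $x'$ is viable.

Here a pair is *viable* if, with positive probability, the run from it has $c^{k+1}$-cost at most $\eta$ and infinite total for every cost in $\mathcal D_{k+1}$.

Almost every run with these two properties visits only viable pairs, because each of its tails has the same properties. Lemma 5.2 therefore gives a continuation of $x'$ with sum at least $t+k$ and $c^{k+1}$-cost at most $2\eta$, ending in a viable pair. Append it to $x'$ to obtain $x_{k+1}$. Then $(*)$ holds for $k+1$, and $x_{k+1}$ has sum at least $k$.

Consider the limit sequence and fix $j$. For $k\ge j$, its $c^j$-cost between $x_k$ and $x_{k+1}$ is at most $2^{1-k}$, so its total $c^j$-cost is finite. Every cost in $\mathcal D_j$ has infinite total along it. Thus it belongs to every $B_j$, and its partial sums are unbounded above. ∎

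## 6 The Memory Threshold

We define a system $\mathcal J$. It holds a round number $n$, a rational budget, a distribution $\nu\in\mathcal N$, and a finite set of *jobs*. A job has a position in $\mathbb Q_{\ge0}$ and a deadline in $\mathbb N$. Initially $n=0$, the budget is 1, $\nu=\delta_0$, and there are no jobs. A round consists of two steps.

1. *Shift (probabilistic).* Draw $\xi$ from $\nu$ and subtract it from every position. Delete the jobs whose position becomes negative.
2. *Refill (nondeterministic).* Add finitely many jobs so that some job has position at least $n$. Choose a new $\nu\in\mathcal N$ whose variance is at most the budget, and subtract that variance from the budget. Increment $n$.

The system terminates when, at the start of a round, some deadline is at most $n$. It has countably many configurations, so measurability plays no role for it.

**Theorem 6.1.** *Let $w$ be a nondecreasing sequence of positive integers.*

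1. *The system $\mathcal J$ terminates a.s. If $\sum_t1/w(t)=\infty$, it has no proof with memory $w$.*
2. *If $\sum_t1/w(t)<\infty$, every a.s. terminating system has a proof with memory $w$. One test with bounded $V$ suffices.*

### 6.1 The Lower Bound

*Proof of Theorem 6.1(1).* Under any scheduler, the cumulative shift is a martingale of variance at most 1, so it is a.s. bounded. If it is bounded in absolute value by $K$, a job at position at least $2K$ is never deleted. An infinite run eventually contains such a job, and its deadline would pass. Hence $\mathcal J$ terminates a.s.

Fix a monitor with $|Q_t|\le w(t)$ and a sequence of tests over it. We construct an infinite run that fails no test. As before, its probabilistic steps have positive probability, so it lies in every invariant.

Put $m_n=w(2n)$. Since $w$ is nondecreasing, $\sum1/m_n=\infty$. We use the distributions $\nu_n$ of Section 5, which respect the budget by (3).

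*Step 1: hiding the past shifts.* Define finite sets of positions by $G_0=\emptyset$ and
$$G_{n+1}=\{n\}\cup\{x-\xi:\ x\in G_n,\ \xi\in\operatorname{supp}\nu_n,\ x\ge\xi\}.$$
We consider only runs of the following form. Round $n$ starts with distribution $\nu_n$ and exactly one job at each point of $G_n$. The deadlines exceed $n$ and increase strictly with position. The refill occupies the vacant points of $G_{n+1}$.

Given $n$ and $\xi_n$, the shift step is determined by the set of deadlines at its source. The refill step is determined by the set of deadlines at its target. Each of the three configurations involved is determined by its own set of deadlines. The sizes of all these sets depend only on $n$ and $\xi_n$.

*Step 2: limits.* For each $n$, $\xi_n$ and monitor state, regard the monitor update and the functions $V,c,e$ of each test as functions of these sets. Lemma 2.1 gives an infinite set $H$ along which they all converge.

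The limits of the updates, taken two steps at a time, define an automaton that reads $(\xi_n)$ and has at most $m_n$ states before letter $n$. For each test, the limits $\bar V_t,\bar c_t,\bar e_t$ with $t\in\{2n,2n+1\}$ are functions of $n$, the automaton state and $\xi_n$. Inequality (1) involves only finite sums here, so it passes to the limit, with the value $\infty$ allowed.

Apply the argument of Proposition 3.4 to the limits, starting from any time at which $\bar V$ is finite. It shows that almost every sequence $(\xi_n)$ satisfies one of the following:

- (a) $\bar e_t=0$ infinitely often;
- (b) $\bar V_t=\infty$ infinitely often;
- (c) $\bar V_t$ has a finite limit and $\sum_t\min(1,\bar c_t)<\infty$.

Events (a) and (b) are basic. For a bounded rational interval $J$, the event
$$C_J=\Big\{\sum_t\big(\min(1,\bar c_t)+1\{\bar V_t\notin J\}\big)<\infty\Big\}$$
is basic too: group the terms by rounds and divide by 4. For each $k\ge1$, the union of (a), (b) and all $C_J$ with $|J|\le1/k$ has probability 1. A sequence that lies in this union for every $k$ satisfies (a), (b) or (c).

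Apply Theorem 5.3 to these unions, for all tests and all $k$. We obtain a sequence $(\xi_n)$ whose partial sums are unbounded above, and which satisfies (a), (b) or (c) for every test.

*Step 3: choosing the deadlines.* Let $p_{2n}$ be the least positive weight of $\nu_n$, let $p_{2n+1}=1$, and put $L_t=\prod_{i<t}p_i^{-1}$. Choose increasing thresholds $N_n>n+1$ so that the following holds in round $n$ whenever all deadlines lie in $H$ and are at least $N_n$:

- the monitor update equals its limit;
- for the first $n$ tests, $e_t$ equals its limit;
- for these tests, $V_t$ and $c_t$ are within $2^{-n}$ of their limits when those are finite, and $V_t>tL_t$ when $\bar V_t=\infty$.

Execute the shifts $(\xi_n)$ with unspecified deadlines. Since the partial sums are unbounded above, every job is deleted in some round $\rho$. Order the jobs by $\rho$, breaking ties by position at the start of round $\rho$. This order has type $\omega$, because each round deletes finitely many jobs. On jobs that are present together, it agrees with the order of positions.

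Assign increasing elements of $H$ to the jobs in this order, giving a job deleted in round $\rho$ a deadline of at least $N_\rho$. Every job involved in round $n$ has $\rho\ge n$, and hence a deadline of at least $N_n$. We obtain an infinite run of the form described in Step 1, on which the monitor follows the limit automaton.

*Step 4: no test is failed.* Fix a test. If the run leaves its region infinitely often, it does not fail. Otherwise (a) is false. Moreover, (1) gives $V_{t+1}\le V_t/p_t$ for all large $t$. So $V_t=O(L_t)$, which excludes (b). Hence (c) holds. The actual values differ from the limits by summable errors, so $V_t$ converges and $\sum c_t<\infty$. ∎

### 6.2 The Upper Bound

For $f:S\to[0,1]$, let $\Phi f(s)$ be the supremum of $\int f\,d\mu$ over the moves $\mu$ at $s$, and let $\Phi f=0$ on $Z$. For a family $(g_\alpha)$ indexed by ordinals, write $g_{<\alpha}=\inf_{\beta<\alpha}g_\beta$, with $g_{<0}=1$. A *ladder* of length $\lambda$ is a family of Borel functions $g_\alpha:S\to[0,1]$, for $\alpha<\lambda$, such that $g_\alpha\ge\Phi(g_{<\alpha})$.

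**Lemma 6.2.** *An a.s. terminating system has a ladder of countable length $\lambda\ge1$ with $g_{<\lambda}=0$ on $\mathit{Init}$.*

This is a form of the transfinite iteration used in measurable gambling theory [7, 16]. We prove the version we need in the supplementary material.

The monitor below does not store an ordinal. It stores a rounded probability, from which an ordinal can be recovered.

*Proof of Theorem 6.1(2).* Take a ladder from Lemma 6.2, and put $I=\{g_{<\lambda}=0\}$. For a move $\mu$ at $s\in I\setminus Z$, we have $\int g_{<\lambda}\,d\mu\le g_\alpha(s)$ for all $\alpha<\lambda$. So this integral is zero, and $I$ is an invariant. For $s\in I$ and $u\in(0,1]$, let $\rho(s,u)$ be the least $\alpha$ with $g_\alpha(s)<u$.

Put $Q_t=\{j/w(t):1\le j\le w(t)\}$ and $q_0=1$. The region consists of the steps from $I\setminus Z$. On other steps, the monitor moves to state 1 at zero cost. On a step $(s,s')$ in the region, taken at time $t$ in state $u$, let $\alpha=\rho(s,u)$ and $x=g_{<\alpha}(s')$.

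- If $x<1$, the new state $u'$ is the least element of $Q_{t+1}$ that exceeds $x$, and the cost is 0.
- If $x=1$, the new state is $u'=1/w(t+1)$, and the cost is 1.

All these maps are Borel, since $\lambda$ is countable. In both cases, the cost plus $u'$ is at most $x+1/w(t+1)$. For every move $\mu$ at $s$,
$$\int x\,d\mu\le\Phi(g_{<\alpha})(s)\le g_\alpha(s)<u.$$
Thus the bounded function $V_t(u,s)=u+\sum_{k>t}1/w(k)$ satisfies (1).

On a step of cost 0 inside $I$, we have $g_{<\alpha}(s')<u'$, and so $\rho(s',u')<\rho(s,u)$. Ordinals cannot decrease forever. Therefore every infinite run inside $I$ has infinitely many steps of cost 1, and it fails the test. ∎

## 7 Related Work

*Supermartingale rules.* Ranking supermartingales were developed in [6, 8] and made lexicographic in [2]. Later work relaxes their non-negativity conditions [21], allows zero drift [17], or indexes certificates by the nodes of a finite graph [19]. Kordabad et al. [12] show that polynomial templates can lose completeness. Our lower bounds place no restriction on the shape of the functions.

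*Completeness.* The closest result is the theorem of Majumdar and Sathiyanarayana [14], which builds on the recurrence criterion of Mertens, Samuel-Cahn and Zamir [18]. It has been extended to continuous spaces under continuity assumptions [15], and to $\omega$-regular properties of countable Markov chains [1]. Distribution-valued certificates [13] are complete for Markov chains by recording an entire tail distribution. We know of no earlier lower bound on the auxiliary memory that a supermartingale proof of termination needs.

*Other approaches.* The use of martingales as tests of individual sequences goes back to Ville [22]. Maitra, Purves and Sudderth [16] characterize staying in a set forever in terms of Borel stop rules, which may use the whole history. The upper bound in Theorem 6.1 compresses such information into $w(t)$ states. The probability stored by our monitor resembles the error credits of [3].

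## 8 Conclusion and Future Work

Supermartingales of the current configuration, in any countable number, do not give a complete method for almost-sure termination once real inputs or unbounded choice are allowed. With a shared monitor of nondecreasing size $w$, completeness holds exactly when $\sum1/w(t)$ converges.

Three questions remain. First, both our examples use nondeterminism, and we do not know whether Borel Markov chains always have finite-state proofs. Second, the system $\mathcal J$ samples from an arbitrary finite distribution in one step, and the threshold may differ when each step can only flip a fixed coin. Third, it would be useful to synthesize ghost counters such as the one in Example 4.2 together with LexRSM maps.

## Supplementary Material

### A Proof of Lemma 6.2

A function $f$ is *upper semianalytic* (u.s.a.) if every set $\{f>r\}$ is analytic. We use three standard facts.

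- **(F1)** Bounded u.s.a. functions are universally measurable. They are closed under countable infima, integration against Borel kernels, and suprema over the sections of a Borel set. Such suprema have universally measurable $\epsilon$-optimal selectors [5, Lemma 7.30 and Propositions 7.47, 7.48, 7.50].
- **(F2)** A well-founded analytic relation on a standard Borel space has countable rank [11, Theorem 31.1].
- **(F3)** Let $\mathcal P$ be a property of subsets of a Polish space $X$. Suppose that $\{y:\mathcal P(A_y)\}$ is coanalytic for every Polish $Y$ and analytic $A\subseteq Y\times X$. Then every analytic set with property $\mathcal P$ is contained in a Borel set with property $\mathcal P$. This is the first reflection theorem [11, Theorem 35.10], stated for complements.

Define $F_\alpha=\Phi(F_{<\alpha})$ for countable $\alpha$. By (F1), these functions are u.s.a.

*Step 1: some $F_\alpha$ vanishes on $\mathit{Init}$.* For probability measures on $S$, write $\nu\to\nu'$ if some probability measure $\kappa$ on $S\times S$ has marginals $\nu$ and $\nu'$, and satisfies three conditions:

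- on $Z\times S$ it is concentrated on the diagonal;
- on $S_{\rm nd}\times S$ it is concentrated on $R$;
- on $S_{\rm pr}\times S$ it equals $\nu\otimes P$.

These conditions are Borel in $\kappa$, so the relation $\to$ is analytic. Call $\nu$ *reachable* if it is obtained from some $\delta_s$ with $s\in \mathit{Init}$ by finitely many arrows. For $\theta>0$, let $\mathcal X_\theta$ be the analytic set of reachable $\nu$ with $\nu(S\setminus Z)>\theta$.

There is no infinite chain in $\mathcal X_\theta$. Otherwise, extend it back to some $\delta_s$ and disintegrate the measures $\kappa$ along it. On the null sets where the resulting kernels leave $R$, use the Borel function contained in $R$. This gives a scheduler under which the run is infinite with probability at least $\theta$.

By (F2), the ranks
$$\operatorname{rk}(\nu)=\sup\{\operatorname{rk}(\nu')+1:\ \nu\to\nu'\in\mathcal X_\theta\}$$
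are bounded by a countable ordinal.

We show by induction on $\alpha$ that every reachable $\nu$ with $\int F_\alpha\,d\nu>\theta$ lies in $\mathcal X_\theta$ and has rank at least $\alpha$. Membership holds because $F_\alpha\le1$ and $F_\alpha$ vanishes on $Z$. A nearly optimal selector gives $\nu\to\nu'$ with $\int F_{<\alpha}\,d\nu'>\theta$. For each $\beta<\alpha$, the induction hypothesis gives $\nu'\in\mathcal X_\theta$ and $\operatorname{rk}(\nu')\ge\beta$. Hence $\operatorname{rk}(\nu)\ge\alpha$.

Choose a countable $\alpha$ above all ranks for $\theta=1,1/2,1/3,\dots$. Taking $\nu=\delta_s$ shows that $F_\alpha(s)=0$ for all $s\in \mathit{Init}$. Put $\lambda=\alpha+1$.

*Step 2: Borel majorants.* Let $g:S\to[0,1]$ be Borel. We need two statements about $[0,1]$-valued functions.

- (i) If countably many u.s.a. functions satisfy $\inf_\beta f_\beta\le g$, then there are Borel $b_\beta\ge f_\beta$ with $\inf_\beta b_\beta\le g$.
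- (ii) If $f$ is u.s.a. and $\Phi f\le g$, then there is a Borel $a\ge f$ with $\Phi a\le g$.

Represent a function $f$ by the set of pairs $(s,r)$ with $r\in\mathbb Q\cap[0,1]$ and $r<f(s)$. In (i), add $\beta$ as a further coordinate. Conversely, any set of such pairs defines a function by taking the supremum over $r$, with $\sup\emptyset=0$. Analytic sets define u.s.a. functions, and Borel sets define Borel functions.

For an analytic set depending on a parameter $y$, the left-hand sides of the inequalities in (i) and (ii) are jointly u.s.a. in $(y,s)$, by (F1). So the set of $y$ for which the inequality holds at all $s$ is coanalytic. Now (F3) gives both statements.

*Step 3: the ladder.* We show by induction on countable $\alpha$ that, for every Borel $g:S\to[0,1]$ with $g\ge F_{<\alpha}$, there is a ladder of length $\alpha$ with $g_{<\alpha}\le g$. The case $\alpha=0$ is trivial.

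For $\alpha>0$, statement (i) gives Borel $b_\beta\ge F_\beta$ for $\beta<\alpha$, with $\inf_\beta b_\beta\le g$. Statement (ii) gives Borel $a_\beta\ge F_{<\beta}$ with $\Phi a_\beta\le b_\beta$. By induction there is a ladder $(g^\beta_\gamma)_{\gamma<\beta}$ with $g^\beta_{<\beta}\le a_\beta$.

Extend it to length $\alpha$ by putting $g^\beta_\gamma=b_\beta$ for $\beta\le\gamma<\alpha$. This is still a ladder, because $\Phi(g^\beta_{<\gamma})\le\Phi a_\beta\le b_\beta$ for such $\gamma$. Since $\Phi$ is monotone, $g_\gamma=\inf_{\beta<\alpha}g^\beta_\gamma$ is a ladder too. It satisfies $g_\beta\le b_\beta$ for all $\beta<\alpha$, and hence $g_{<\alpha}\le g$.

Taking $\alpha=\lambda$ and $g=1-1_{\mathit{Init}}$ proves the lemma. ∎
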